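\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf On the It\^o Transformation in Stochastic Gradient MCMC:\\ A Volume Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics can be kept inside a constrained domain by moving its diffusion to $\R^d$ with the It\^o formula and discretizing it there.
Yokoi, Otsuka and Sato showed that a single step of this method blows up near the boundary.
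We ask whether some transform nevertheless makes it a working sampler, and show that the answer depends only on the volume of the domain.
If the volume is finite, the samples almost surely leave every compact set for good, whatever the target, the transform and the constant stepsize.
If it is infinite, one transform makes the chain ergodic for all stepsizes, and at any fixed stepsize a suitable transform makes the bias arbitrarily small in total variation.
The first statement follows from a divergence criterion for Euler schemes that has an optimal constant and no hypothesis on the drift.
For the softplus transform and a gamma target, we show that a stationary distribution exists exactly when the shape parameter exceeds four.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many posterior distributions live on a constrained domain $\Theta\subset\R^d$, which an update of stochastic gradient Langevin dynamics (SGLD) \citep{WT} may leave.
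One remedy is to choose a diffeomorphism $f:\R^d\to\Theta$ with inverse $g$, write the Langevin diffusion in the proxy variable $\varphi=g(\theta)$, and discretize the result.
For a one-dimensional target $\pi\propto e^{-U}$ and a stochastic gradient $\widehat U'$, this gives
\begin{equation}\label{eq:intro}
\varphi_{t+1}=\varphi_t+\epsilon\bigl(-g'(\theta_t)\widehat U'(\theta_t)+g''(\theta_t)\bigr)+\sqrt{2\epsilon}\,g'(\theta_t)\eta_t,
\qquad \theta_{t+1}=f(\varphi_{t+1}).
\end{equation}
\citet{YOS} compared this \emph{It\^o method} with the change of random variable, which runs ordinary SGLD on the transformed density.
They found the It\^o method inaccurate in experiments.
Their Theorem~1 says that, for a class of monotone Lipschitz transforms, $|\varphi_{t+1}-\varphi_t|$ diverges as $\theta_t$ approaches the boundary.

A long step need not be harmful, since it may point back into the interior.
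Moreover, the Euler scheme does not commute with changes of coordinates, so each $f$ gives a different Markov chain.
This suggests a question: \emph{for which domains and targets does some transform make the It\^o method work?}
We prove that, in every dimension, for every target and every fixed stepsize,
\begin{equation}\label{eq:zeroone}
\inf_f\ \limsup_{t\to\infty}\ \|\mathrm{Law}(\theta_t)-\pi\|_{\TV}=
\begin{cases}1&\text{if }\Vol(\Theta)<\infty,\\ 0&\text{if }\Vol(\Theta)=\infty.\end{cases}
\end{equation}
Here $\Vol$ is Lebesgue measure, or the Riemannian volume if the diffusion is preconditioned.
It does not matter whether the diffusion can reach the boundary.

Divergence of Euler schemes is usually derived from the growth of the coefficients in given coordinates.
\citet{RT} proved transience of the unadjusted Langevin algorithm for light-tailed targets, and \citet{HJK} proved divergence of moments under polynomial superlinear growth.
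Recently \citet{BMR} proved almost sure escape for a superlinear drift with additive heavy-tailed noise.
The closest precedent for our criterion is the stationarity threshold of the ARCH(1) recursion \citep{Nelson}, where the noise alone causes the escape.
We extend its divergent side to arbitrary drifts and to noise matrices of arbitrary shape.
The resulting finite-volume condition does not depend on the coordinates, and we do not know of an earlier characterization of when stabilizing coordinates exist.

The mirror Langevin algorithm \citep{ZPFP} is a preconditioned instance of the It\^o method.
\citet{LTVW} proved that its bias vanishes under assumptions that include a Lipschitz noise matrix in the proxy space.
\citet{WWZ} proved lower bounds on its iteration count for several models, including one with the binary entropy mirror map.
Our criterion implies that, with an entropic mirror map on a bounded polytope, it has no stationary distribution.

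\paragraph{Contribution.}
\begin{itemize}
\item For finite volume, we prove that every transform fails almost surely (Theorem~\ref{thm:collapse}).
\item For infinite volume, we construct transforms that give ergodicity (Theorem~\ref{thm:ergodic}) and arbitrarily small bias (Theorem~\ref{thm:bias}). The main tool is that a small change of coordinates can approximately prescribe all coefficients of the proxy equation except the determinant of the noise matrix (Lemma~\ref{lem:flex}).
\item For the softplus transform and gamma targets, we determine exactly when the method works (Theorem~\ref{thm:softplus}). In particular, the blow-up of a single step is compatible with a consistent sampler.
\end{itemize}

\section{Review: the It\^o method}\label{sec:review}
Let $\Theta\subset\R^d$ be open and smoothly diffeomorphic to $\R^d$, for example a nonempty open convex set.
Let $\pi$ be a probability density on $\Theta$.
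We consider the stochastic differential equation
\begin{equation}
d\theta(t)=a(\theta)\,dt+\sqrt2\,s(\theta)\,dW(t),
\end{equation}
where $a$ is continuous and the matrix $s$ is smooth and invertible.
The Langevin diffusion has $a=\nabla\log\pi$ and $s=I$.

A \emph{transform} is a smooth diffeomorphism $f:\R^d\to\Theta$, and $g$ denotes its inverse.
By the It\^o formula, the proxy equation has coefficients $b$ and $\sigma$ given by
\begin{equation}\label{eq:coeff}
b\circ g=Dg\,a+\tr(ss^\top D^2g),\qquad \sigma\circ g=Dg\,s,
\end{equation}
where the trace is taken for each component of $g$.
If $a$ is estimated by $a+s\delta_t$, the It\^o method is
\begin{equation}\label{eq:ito}
\varphi_{t+1}=\varphi_t+\epsilon b(\varphi_t)+\sigma(\varphi_t)\xi_t,\qquad
\xi_t=\epsilon\delta_t+\sqrt{2\epsilon}\,\eta_t,\qquad \theta_t=f(\varphi_t),
\end{equation}
with independent $\eta_t\sim\mathcal N(0,I)$.
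We write $P$ for the kernel of $\varphi_t$.

\begin{assumption}[gradient error]\label{asm:noise}
The errors $\delta_t$ are i.i.d., independent of $(\eta_t)$, and satisfy $\E|\delta_t|^2<\infty$.
\end{assumption}
This covers exact gradients and the additive noise used in Figure~1 of \citet{YOS}.
Section~\ref{sec:finite} does not need it.

\begin{definition}[ergodicity]
A chain is ergodic if it has a stationary distribution to which its law converges from every starting point, in the distance $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$.
\end{definition}

\begin{definition}[volume]
We put $\Vol(\Theta)=\int_\Theta|\det s(\theta)|^{-1}d\theta$ and $J=|\det\sigma|$.
\end{definition}
The substitution $x=g(\theta)$ shows that, for every transform,
\begin{equation}\label{eq:invariant}
\int_{\R^d}\frac{dx}{J(x)}=\Vol(\Theta).
\end{equation}
Below, $|A|$ is the Lebesgue measure of a set $A$, $\omega_d$ is that of the unit ball, and $\|\cdot\|$ is the operator norm.
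The positive and negative parts of $x$ are $x_+$ and $x_-$.
The proofs are collected in Appendix~\ref{app:proof}.

\section{Finite volume}\label{sec:finite}
We work with the more general recursion
\begin{equation}\label{eq:general}
\varphi_{t+1}=m_t+\sqrt{2\epsilon_t}\,\sigma(\varphi_t)\eta_t .
\end{equation}
Here $\sigma$ is continuous and invertible, the stepsizes $\epsilon_t>0$ are deterministic, $\varphi_t$ and $m_t$ are adapted to a filtration $(\F_t)$, and $\eta_t\sim\mathcal N(0,I)$ is independent of $\F_t$.
Nothing else is assumed about $m_t$.
It may contain any minibatch gradient, clipping, taming or momentum.
Define
\[
\Lambda(u)=|\{x:J(x)\le u\}|,\qquad
K=\limsup_{|\log u|\to\infty}\frac{\Lambda(u)}u,\qquad
c_d=\omega_d\,2^{d/2}\exp\bigl(d\,\E\log|\eta_0|\bigr).
\]
One step spreads the sample over a volume of order $\epsilon^{d/2}J(\varphi_t)$.
The region where $J$ is no larger than its current value has volume $\Lambda(J(\varphi_t))$.
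If the first volume exceeds the second, the noise tends to grow wherever the step is aimed.

\begin{theorem}[collapse]\label{thm:collapse}
Let $\epsilon_t=\epsilon$ and $K<c_d\epsilon^{d/2}$.
Then almost surely $|\varphi_t|\to\infty$ and
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac1t\log J(\varphi_t)\ge\log\frac{c_d\epsilon^{d/2}}K\in(0,\infty].
\end{equation}
If $\int dx/J<\infty$, then $K=0$.
In particular, if $\Vol(\Theta)<\infty$, then for every transform, stepsize and starting point, the It\^o method almost surely visits each compact subset of $\Theta$ only finitely often.
\end{theorem}

The constant $c_d$ is optimal.
Take $m_t=0$ and $\sigma(x)=(1+|x|^2)^{1/2}I$, so that $K=\omega_d$.
If $K>c_d\epsilon^{d/2}$, then $\E\log(\sqrt{2\epsilon}|\eta_0|)<0$, and so $\varrho=\E(\sqrt{2\epsilon}|\eta_0|)^q<1$ for some $q\in(0,1)$.
Since $\E[|\varphi_{t+1}|^q\mid\F_t]\le\varrho(1+|\varphi_t|^q)$, the chain is ergodic by Theorem~\ref{thm:MT} in Appendix~\ref{app:known}.
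For $d=1$ this example is the ARCH(1) recursion.

The common transforms of an interval satisfy a stronger integrability condition, which makes the collapse doubly exponential.

\begin{corollary}[speed and decreasing stepsizes]\label{cor:speed}
Suppose that $\int(J^{-1}+J^{-\beta})\,dx<\infty$ for some $\beta\in(0,1)$.
The event
\[
\liminf_{t\to\infty}\beta^t\log J(\varphi_t)>0
\]
has probability one for a constant stepsize.
It has positive probability whenever $\sum_t\beta^t|\log\epsilon_t|<\infty$.
\end{corollary}
For $s=I$, the sigmoid, arctan and softsign transforms of \citet{YOS}, applied to each coordinate of a box, satisfy the hypothesis for every $\beta\in(1/2,1)$.
Thus even exponentially decreasing stepsizes leave a positive probability of collapse.

\begin{corollary}[entropic mirror Langevin]\label{cor:mirror}
Let $\Theta=\{\ell_1>0,\dots,\ell_k>0\}$ be a nonempty bounded polytope, where the $\ell_i$ are affine, and let $\phi=\sum_i\ell_i\log\ell_i$.
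For every differentiable $U$ and every $\epsilon>0$, the iterates
\[
\nabla\phi(\theta_{t+1})=\nabla\phi(\theta_t)-\epsilon\nabla U(\theta_t)+\sqrt{2\epsilon}\,\nabla^2\phi(\theta_t)^{1/2}\eta_t
\]
satisfy $\operatorname{dist}(\theta_t,\partial\Theta)\to0$ almost surely.
\end{corollary}
These results concern the long run.
They do not exclude that a finite run is accurate before the collapse begins.

\section{Infinite volume}\label{sec:infinite}
We now show that finite volume is the only obstruction.
The first step is to choose a transform for which $J$ is bounded below and, with one exception, constant.

\begin{lemma}[normal form]\label{lem:normal}
Let $\Vol(\Theta)=\infty$ and let $\Theta_0\subset\Theta$ be compact.
There is a transform for which one of the following holds.
\begin{itemize}
\item[(a)] $J\equiv1$.
\item[(b)] $d=1$, $J(x)=x^2$ near $-\infty$, and $J=1$ on a half-line $[x_0,\infty)$ that contains $g(\Theta_0)$.
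\end{itemize}
\end{lemma}
This does not give stability, because $b$ is uncontrolled and $\sigma$ may be arbitrarily anisotropic.

\subsection{Flexibility}
Let $h$ be a smooth diffeomorphism of $\R^d$.
Replacing $g$ by $h\circ g$ replaces $(b,\sigma)$ by $(b^h,\sigma^h)$, where
\begin{equation}\label{eq:push}
b^h\circ h=Dh\,b+\tr(\sigma\sigma^\top D^2h),\qquad \sigma^h\circ h=Dh\,\sigma .
\end{equation}

\begin{lemma}[flexibility of the proxy equation]\label{lem:flex}
Put $p=1/(2d(d+1))$.
Let $b$ and $\sigma$ be continuous with $\det\sigma>0$.
Let $B$ be a locally bounded Borel vector field, and let $S$ be a continuous matrix field with $\det S=\det\sigma$.
For every $\gamma>0$ there is a smooth diffeomorphism $h$ of $\R^d$ such that
\[
\sup_x|h(x)-x|\le\gamma,\qquad \sup_x|\det Dh(x)-1|\le\gamma,\qquad
\int_{\R^d}\bigl(|b^h-B|^p+\|\sigma^h-S\|^p\bigr)dx\le\gamma .
\]
\end{lemma}
The proof uses rapid oscillations, as in convex integration \citep{Gromov}.
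Prescribing derivatives outside a small set goes back to Lusin-type theorems such as that of \citet{Alberti}.
The fact that derivatives decouple from functions in $L^p$ for $p<1$ appears in \citet{Peetre}.

The new coefficients are close to $(B,S)$ except on thin layers.
The diffusion must cross these layers, and its law on $\Theta$ is unchanged.
The Euler scheme rarely lands in them, because a lower bound on $J$ bounds its transition density.

\subsection{Stability}
Choosing an inward drift $B$ gives the following theorem.

\begin{theorem}[ergodicity]\label{thm:ergodic}
Let $\Vol(\Theta)=\infty$ and let Assumption~\ref{asm:noise} hold.
There is one transform for which the It\^o method is ergodic for every $\epsilon>0$.
\end{theorem}
The transform cannot always act coordinatewise.
On the strip $(0,1)\times\R$ with $s=I$, Theorem~\ref{thm:collapse} applied to the first coordinate shows that every coordinatewise transform fails.

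\subsection{Stationary distribution}
The bias can also be made small, without reducing the stepsize.

\begin{theorem}[arbitrarily small bias]\label{thm:bias}
Let $\Vol(\Theta)=\infty$ and let Assumption~\ref{asm:noise} hold.
For all $\epsilon,\tau>0$ there is a transform for which the It\^o method with stepsize $\epsilon$ is ergodic, and the stationary distribution of $\theta_t$ is within $\tau$ of $\pi$ in total variation.
\end{theorem}
The construction divides most of $\pi$ into $n$ pieces, which the chain visits in order.
The map $g$ magnifies each piece much more than the preceding one, so the noise of a step is negligible on arrival.
After the last piece, the noise is absorbed by a remote region of infinite volume and the cycle restarts.
The chain spends a fraction of about $1/(n+1)$ of its time in that region.

Theorems~\ref{thm:collapse} and~\ref{thm:bias} give Eq.~\eqref{eq:zeroone} under Assumption~\ref{asm:noise}, since compact sets carry all but an arbitrarily small part of $\pi$.
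Theorems~\ref{thm:ergodic} and~\ref{thm:bias} are existence results and are not proposed as algorithms.
Their transforms oscillate rapidly, and the second is built from $\pi$ and $\epsilon$.

\section{Example: softplus transform}\label{sec:softplus}
A standard transform can also succeed on a domain of infinite volume.
The softplus function is one of the transforms for which \citet{YOS} proved the blow-up of a single step.

\begin{theorem}[softplus threshold]\label{thm:softplus}
Let $\pi(\theta)\propto\theta^{\alpha-1}e^{-\lambda\theta}$ on $(0,\infty)$ with $\alpha,\lambda>0$.
Run Eq.~\eqref{eq:intro} with exact gradients and $f(\varphi)=\log(1+e^\varphi)$.
\begin{itemize}
\item[(i)] If $\alpha>4$, the chain is ergodic for every $\epsilon>0$, and the stationary distribution of $\theta_t$ converges weakly to $\pi$ as $\epsilon\to0$.
\item[(ii)] If $\alpha\le4$, the chain has no stationary distribution for any $\epsilon>0$.
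\end{itemize}
\end{theorem}
The diffusion itself avoids the boundary as soon as $\alpha\ge2$, so the threshold $4$ is an effect of discretization.
The shape $\alpha=1/2$ tested by \citet{YOS} falls under (ii).

\section{Conclusion}
The It\^o method can be rescued by the choice of transform exactly when the domain has infinite volume.
On intervals, boxes and simplices, no transform and no modification of the drift prevents collapse at a constant stepsize.
A remedy there has to do more, for example alter the noise, as the change of random variable does.
We leave open which targets on domains of infinite volume admit one transform whose bias vanishes as $\epsilon\to0$.
Theorem~\ref{thm:softplus} gives a family of such targets.

\appendix
\section{Known results}\label{app:known}
The first result is the case of \citet{GS} in which the manifold is $\R^d$ with $d\ge2$, which has one end.

\begin{theorem}[volume forms]\label{thm:GS}
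Let $d\ge2$ and let $v$ be a smooth positive function on $\R^d$ with $\int v\,dx=\infty$.
Then some smooth diffeomorphism of $\R^d$ pushes $v\,dx$ forward to Lebesgue measure.
\end{theorem}

The second follows from Theorems 11.3.4, 13.0.1 and 14.3.7 of \citet{MT}.
Its hypothesis on the density makes the chain irreducible and aperiodic, and makes compact sets small.

\begin{theorem}[drift criterion]\label{thm:MT}
Let $P$ have a transition density that is bounded away from zero on compact subsets of $\R^d\times\R^d$.
Let $W,F\ge0$ be locally bounded Borel functions with $F(x)\to\infty$ as $|x|\to\infty$, and suppose that $PW\le W-F+C$.
Then the chain is ergodic, and its stationary distribution $\mu$ satisfies $\mu(F)\le C$.
\end{theorem}

The density of $\xi_t$ is continuous, positive and at most $\epsilon^{-d/2}$.
Hence the chain \eqref{eq:ito} satisfies the first hypothesis of Theorem~\ref{thm:MT}, and
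\begin{equation}\label{eq:density}
P(x,dy)\le\frac{dy}{\epsilon^{d/2}J(x)} .
\end{equation}

\section{Proof}\label{app:proof}
Positive constants $c,C$ may change from line to line.
We write $\xi,\eta$ for copies of $\xi_t,\eta_t$.

\subsection{Proof of Theorem~\ref{thm:collapse}}
For the recursion \eqref{eq:general} with $\Lambda$ finite, put
\[
Y_t=\log J(\varphi_t),\qquad R_t=\frac{\Lambda(J(\varphi_{t+1}))}{J(\varphi_t)},\qquad Z_t=\omega_d(2\epsilon_t)^{d/2}|\eta|^d .
\]

\begin{lemma}[one-step comparison]\label{lem:compare}
For all $r\ge0$ we have $\PP(R_t\le r\mid\F_t)\le\PP(Z_t\le r)$.
\end{lemma}
\begin{proof}
The set $\{x:\Lambda(J(x))\le v\}$ is the increasing union of the sets $\{J\le u\}$ with $\Lambda(u)\le v$, so its measure is at most $v$.
Take $v=rJ(\varphi_t)$.
Given $\F_t$, the event $R_t\le r$ then confines $\eta_t$ to a set of measure at most $r(2\epsilon_t)^{-d/2}$.
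The Gaussian density decreases with the radius, so among such sets a centered ball has the largest probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Write $Z=Z_t$, and note that $\E\log Z=\log(c_d\epsilon^{d/2})$.
Fix $K'\in(K,c_d\epsilon^{d/2})$.
Since $\Lambda$ is nondecreasing and $K<K'$, there are $y_0,C_0>0$ such that
$\log\Lambda(e^y)\le y+\log K'+C_0\mathbf 1\{|y|\le y_0\}$ for all $y$.
Taking $y=Y_{t+1}$ gives
\begin{equation}\label{eq:increment}
Y_{t+1}-Y_t\ge\log(R_t/K')-C_0\mathbf 1\{|Y_{t+1}|\le y_0\}.
\end{equation}

For $q\in(0,1)$ the moment $M(q)=\E Z^{-q}$ is finite, and $-q^{-1}\log M(q)\to\E\log Z$ as $q\downarrow0$.
By Lemma~\ref{lem:compare}, $M(q)^{-t}\prod_{i<t}R_i^{-q}$ is a nonnegative supermartingale, so it is almost surely bounded.
Taking logarithms and letting $q\downarrow0$ along a sequence, we obtain
\begin{equation}\label{eq:lln}
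\liminf_{t\to\infty}\frac1t\sum_{i<t}\log R_i\ge\E\log Z\qquad\text{almost surely.}
\end{equation}

Next we show that $Y_t$ visits $[-y_0,y_0]$ finitely often.
Fix $q$ so small that $(K')^qM(q)\le1$, and put $L=q^{-1}\log2$.
The maximal inequality for the supermartingale $\prod_i(R_i/K')^{-q}$ gives
\[
\PP\Bigl(\sum_{i=t}^{t'-1}\log(R_i/K')\le-L\text{ for some }t'>t\Bigm|\F_t\Bigr)\le\frac12 .
\]
Suppose that $Y_t>y_0+C_0+L$ and that $t'$ is the first later time with $Y_{t'}\le y_0$.
When \eqref{eq:increment} is summed from $t$ to $t'-1$, the indicator occurs at most once, so the event above holds.
From such a height, $Y$ therefore stays above $y_0$ forever with conditional probability at least $1/2$.
From $|Y_t|\le y_0$, such a height is reached in one step with conditional probability at least
$\PP(\log(Z/K')>2y_0+2C_0+L)>0$, by \eqref{eq:increment} and Lemma~\ref{lem:compare}.
Each visit to $[-y_0,y_0]$ is thus the last with conditional probability bounded below, and the number of visits is almost surely finite.

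Now sum \eqref{eq:increment}, use \eqref{eq:lln}, and let $K'\downarrow K$.
This proves \eqref{eq:rate}.
Since $J$ is locally bounded, $|\varphi_t|\to\infty$.

Finally, let $1/J$ be integrable.
In the identity
\[
\frac{\Lambda(u)}u=\int\frac{J(x)}u\,\mathbf 1\{J(x)\le u\}\,\frac{dx}{J(x)},
\]
the factor $(J/u)\mathbf 1\{J\le u\}$ is at most $1$ and tends to $0$ pointwise, both as $u\to0$ and as $u\to\infty$.
Dominated convergence gives $K=0$.
The statement on the It\^o method follows from \eqref{eq:invariant}, with $\delta_t$ included in $\F_t$, because $g$ maps compact sets to compact sets.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:speed} and~\ref{cor:mirror}}
\begin{proof}[Proof of Corollary~\ref{cor:speed}]
Markov's inequality gives $\Lambda(u)\le C_1u^\beta$ with $C_1=\int J^{-\beta}dx$.
Hence
\begin{equation}\label{eq:beta}
\beta Y_{t+1}\ge Y_t+\log(R_t/C_1).
\end{equation}
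Put $N_t=\sum_{i\ge0}\beta^i(\log(R_{t+i}/C_1))_-$.
Iterating \eqref{eq:beta} gives $\beta^jY_{t+j}\ge Y_t-N_t$ for all $j$.
So the event in the statement holds as soon as $Y_t>N_t$ for one $t$.
By Lemma~\ref{lem:compare},
\[
\E[N_t\mid\F_t]\le C\sum_{i\ge0}\beta^i\bigl(1+|\log\epsilon_{t+i}|\bigr).
\]
For a constant stepsize this bound does not depend on $t$, and $Y_t\to\infty$ by Theorem~\ref{thm:collapse}.
Thus $\PP(Y_t>N_t)\to1$.
Under the summability condition, the bound for $t=1$ is a finite constant $C_2$.
By \eqref{eq:beta} and Lemma~\ref{lem:compare}, $Y_1>2C_2$ with positive probability.
On that event, $Y_1>N_1$ with conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mirror}]
The function $\phi$ is of Legendre type on a bounded domain and has a positive definite Hessian, so $\nabla\phi$ is a diffeomorphism onto $\R^d$.
The sequence $\varphi_t=\nabla\phi(\theta_t)$ has the form \eqref{eq:general}.
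Since $\nabla^2\phi=\sum_i\nabla\ell_i\nabla\ell_i^\top/\ell_i$, the Cauchy--Binet formula gives
\[
\int\frac{dx}J=\int_\Theta\sqrt{\det\nabla^2\phi}\,d\theta
\le\sum_{\#\mathcal I=d}\int_\Theta\bigl|\det(\nabla\ell_i)_{i\in\mathcal I}\bigr|\prod_{i\in\mathcal I}\ell_i^{-1/2}\,d\theta .
\]
In each nonzero term, use $(\ell_i)_{i\in\mathcal I}$ as coordinates.
The term is then at most $(\int_0^Cy^{-1/2}dy)^d<\infty$, and Theorem~\ref{thm:collapse} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}
\begin{proof}
Let $d\ge2$ and start from any transform.
By \eqref{eq:invariant}, Theorem~\ref{thm:GS} applies to $v=1/J$.
It gives $h$ with $|\det Dh|=1/J$, and then $|\det\sigma^h|=1$ by \eqref{eq:push}.

Let $d=1$.
The coordinate $y=\int d\theta/|s(\theta)|$ maps $\Theta$ onto an unbounded open interval.
If this interval is $\R$, we have (a).
Otherwise we may take it to be $(0,\infty)$, after a translation and possibly a reflection.
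Compose with an increasing diffeomorphism $(0,\infty)\to\R$ that equals $-1/y$ near $0$ and equals $y$ on a half-line containing the image of $\Theta_0$.
This gives (b).
\end{proof}
Changing the sign of a column of $s$ and of the matching coordinate of $\xi_t$ does not change the chain.
We therefore assume $\det\sigma>0$ whenever we use Lemma~\ref{lem:normal}.

\subsection{Proof of Lemma~\ref{lem:flex}}
\begin{proof}
It suffices to prove the lemma with the integral restricted to one unit lattice cube $Q_*$, and with $h$ equal to the identity outside a compact subset of its interior.
Such maps can be glued over all lattice cubes, with tolerances that sum to $\gamma$.
We compose two maps and use that $|\cdot|^p$ is subadditive.

For $r\in(0,1)$, let $\psi$ be a smooth $1$-periodic function with mean zero and $|\psi|\le2/r$, equal to $1$ outside an interval of length $r$ in each period.
Let $\psi_1,\psi_2$ be periodic functions with $\psi_1'=\psi$ and $\psi_2'=\psi_1$.

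\emph{Step 1: the noise.}
If $d=1$, then $S=\sigma$ and this step is omitted.
Otherwise fix $\gamma'>0$.
Divide $Q_*$ into finitely many cubes $Q$ so small that
\[
\|A\sigma(x)-S(y)\|\le\gamma'\quad\text{for all }x,y\in Q,\qquad\text{where }A=S(z)\sigma(z)^{-1}
\]
and $z$ is the center of $Q$.
Since $\det A=1$, Gaussian elimination gives $A=E_m\cdots E_1$ with $m=d(d+1)$, $E_k=I+a_ke_{i_k}e_{j_k}^\top$ and $i_k\ne j_k$.
Indeed, at most two row additions make a pivot equal to $1$, and $d-1$ more clear its column.
The last pivot equals $1$ automatically, and we pad the product with identity factors.

Let $\chi$ be smooth and compactly supported in the interior of $Q$, with $0\le\chi\le1$ and $\chi=1$ on an open set of measure at least $(1-r)|Q|$.
Define
\[
h_k(x)=x+N^{-1}a_k\chi(x)\psi_1(Nx_{j_k})e_{i_k},\qquad h=h_m\circ\dots\circ h_1 .
\]
For fixed $r$ and $N\to\infty$, we have uniformly in $x$
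\[
h_k(x)=x+O(N^{-1}),\qquad Dh_k=I+a_k\chi(x)\psi(Nx_{j_k})e_{i_k}e_{j_k}^\top+O(N^{-1}).
\]
Because $i_k\ne j_k$, we also have $\det Dh_k=1+N^{-1}a_k\psi_1(Nx_{j_k})\partial_{i_k}\chi=1+O(N^{-1})$.
The map $h_k$ changes only the coordinate $i_k$, and for large $N$ it has positive derivative in that coordinate.
It is therefore a diffeomorphism that preserves $Q$.

For large $N$, we have $Dh_k=E_k$ outside a subset of $Q$ of measure at most $3r|Q|$, and every partial composition has Jacobian determinant in $[1/2,2]$.
Hence $Dh=A$ outside a subset of $Q$ of measure at most $6mr|Q|$.
Moreover $\|Dh\|\le Cr^{-m}$ everywhere, with $C$ independent of $r$ and $N$.
As $mp=1/2$,
\[
\int_Q\|\sigma^h-S\|^p\le2\int_Q\|Dh(x)\sigma(x)-S(h(x))\|^pdx\le2\bigl((\gamma')^p+Cr^{1/2}\bigr)|Q| .
\]
Choose first $\gamma'$, then $r$, then $N$, and glue over the cubes $Q$.
This makes $\int_{Q_*}\|\sigma^h-S\|^p$, $\sup|h(x)-x|$ and $\sup|\det Dh-1|$ as small as we wish.

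\emph{Step 2: the drift.}
Write $(b,\sigma)$ for the continuous coefficients obtained in Step~1, and put $w=(\sigma\sigma^\top)_{11}>0$.
Approximate $(B-b)/w$ in $L^1(Q_*)$ by a smooth vector field $v$ with compact support in the interior of $Q_*$.
Then $B_1=b+wv$ is continuous, and $\int_{Q_*}|B_1-B|^p$ is as small as we wish.
Define
\[
h(x)=x+N^{-2}\psi_2(Nx_1)v(x).
\]
For fixed $r$, this map tends to the identity in $C^1$ as $N\to\infty$.
Thus it is a diffeomorphism for large $N$, and $\sigma^h\to\sigma$ and $\det Dh\to1$ uniformly.
By \eqref{eq:push},
\[
b^h(h(x))=B_1(x)+\bigl(\psi(Nx_1)-1\bigr)w(x)v(x)+O(N^{-1}).
\]
The middle term is at most $C/r$ in norm, and for integer $N$ it vanishes outside a subset of $Q_*$ of measure $r$.
Using the uniform continuity of $B_1$, we obtain
\[
\limsup_{N\to\infty}\int_{Q_*}|b^h-B_1|^p\le Cr^{1-p},
\]
with $C$ independent of $r$.
Choose a new small $r$ and then a large $N$.
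The composition of the maps from the two steps has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ergodic}}
\begin{proof}
Start from the transform of Lemma~\ref{lem:normal}, and let $p$ be as in Lemma~\ref{lem:flex}.
We first choose $B$, $S$ and $V\ge0$, none depending on $\epsilon$, such that for every $\epsilon>0$ the model kernel
$P_0(x,\cdot)=\mathrm{Law}(x+\epsilon B(x)+S(x)\xi)$ satisfies
\begin{equation}\label{eq:model}
P_0V(x)-V(x)\to-\infty\qquad\text{as }|x|\to\infty .
\end{equation}

In case (a), take $S=I$, $B(x)=-x/\log(e+|x|)$ and $V(x)=|x|^p$.
Then \eqref{eq:model} follows from
\[
P_0V(x)\le\Bigl|1-\frac\epsilon{\log(e+|x|)}\Bigr|^p|x|^p+\E|\xi|^p .
\]

In case (b), where $p=1/4$, take $S=\sigma$ and $V(x)=x_+^{p/4}+x_-^p$.
Keep the same $B$ for $x\ge0$, and put $B(x)=|x|^3$ for $x<0$.
As $x\to+\infty$, the preceding argument applies with exponent $p/4$.
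As $x\to-\infty$, the next state is $X=x+\epsilon|x|^3+x^2\xi$, and
\[
\E X_+^{p/4}=O(|x|^{3p/4}),\qquad
\E X_-^p\le|x|^{2p}\,\E\bigl[|\xi|^p\mathbf 1\{|\xi|>\epsilon|x|/2\}\bigr]=O(|x|^{3p-2}).
\]
Both terms are $o(V(x))$, so \eqref{eq:model} holds again.

Apply Lemma~\ref{lem:flex} with $\gamma=1/2$, and let $P$ be the kernel for $(b^h,\sigma^h)$.
The function $H=|b^h-B|^p+\|\sigma^h-S\|^p$ is integrable and locally bounded.
Since $\inf\det\sigma^h>0$, Eq.~\eqref{eq:density} shows that $PH$ is bounded.
In both cases $|V(y)-V(y')|\le1+2|y-y'|^p$.
Using the same $\xi$ in both kernels, we get $PV\le P_0V+1+C_\epsilon H$ for a constant $C_\epsilon$.
Hence $W=V+C_\epsilon H$ satisfies
\[
PW-W\le P_0V-V+1+C_\epsilon\sup PH .
\]
The function $P_0V-V$ is locally bounded, so \eqref{eq:model} and Theorem~\ref{thm:MT} give ergodicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
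Choose $n\ge2$ and then $\kappa\in(0,1/4)$ such that $1/(n+1)+7n^2\kappa\le\tau$.

\emph{Step 1: magnifying the target.}
Apply Lemma~\ref{lem:normal} with $\pi(\Theta_0)>n/(n+1)$, and let $\rho$ be the image of $\pi$ in the proxy space.
Cut $\R^d$ in case (a), or $[x_0,\infty)$ in case (b), into $n$ slabs of equal $\rho$-mass along the first coordinate.
In the interior of the $k$th slab choose a compact box $A_k$ with $\rho(A_k)\ge1/(n+1)$.
These boxes are disjoint, and $J=1$ on them.
Put $\rho_k=\rho(\cdot\mid A_k)$.
Translation is continuous in $L^1$, so there is $\lambda\ge1$ such that
\begin{equation}\label{eq:smooth}
\|\rho_k*\mathrm{Law}(\xi/\lambda)-\rho_k\|_{\TV}\le\kappa\qquad(1\le k\le n).
\end{equation}

There is a diffeomorphism $h_0$, equal to the identity outside a compact set, that has the form $x\mapsto\lambda^kx+z_k$ on $A_k$.
To construct it, first dilate a ball containing all the boxes by $\lambda^n$, using the flow of a radial vector field with a distant cutoff.
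Then contract the $k$th image about its center by $\lambda^{k-n}$, using radial fields cut off to disjoint neighborhoods of the images.

Compose $g$ with $h_0$, and keep the notation $g,b,\sigma,J$.
Let $Q_k,\nu,\nu_k$ be the images of $A_k,\rho,\rho_k$ under $h_0$.
Then $\inf J>0$ and
\begin{equation}\label{eq:mixture}
\nu\ge\frac1{n+1}\sum_{k=1}^n\nu_k .
\end{equation}
For large $R$, the half-space $Q_0=\{x_1\ge R\}$ misses the boxes, and $J=1$ on it.
Put $S=J^{1/d}I$.
Then $S=\lambda^kI$ on $Q_k$ for $0\le k\le n$.

\emph{Step 2: a model chain.}
Put $D_k=Q_k$ for $0\le k<n$, and let $D_n\supset Q_n$ be the rest of $\R^d$.
Choose $L$ with $\PP(|\xi|>L)\le\kappa$.
Put $v=\sqrt{2\epsilon}\inf J^{1/d}$ and fix $N\ge1/(\kappa v)$.
Let $\Psi_k:[0,1)\to Q_k$ be a Borel map that pushes the uniform law to $\nu_k$.
Writing $\langle\cdot\rangle$ for the fractional part, define
\[
T(x)=\begin{cases}\Psi_{k+1}(\langle Nx_1\rangle),&x\in D_k,\ 0\le k<n,\\ \bigl(R+LJ(x)^{1/d}\bigr)e_1,&x\in D_n.\end{cases}
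\]
Let $P_0(x,\cdot)$ be the law of $X=T(x)+S(x)\xi$.
By the choice of $L$,
\begin{equation}\label{eq:reset}
P_0(x,Q_0)\ge1-\kappa\qquad(x\in D_n).
\end{equation}

For every $x$, every $k<n$ and every Borel set $O\subset[0,1)$, we claim that
\begin{equation}\label{eq:equi}
\bigl|\PP(X\in Q_k,\ \langle NX_1\rangle\in O)-|O|\,\PP(X\in Q_k)\bigr|\le\kappa .
\end{equation}
This is Poincar\'e's classical equidistribution argument.
Condition on the gradient error and on all coordinates of $\eta$ but the first.
Then $X_1$ is Gaussian with standard deviation at least $v$, and the condition $X\in Q_k$ restricts it to an interval.
Its density times the indicator of that interval is a function of total variation at most $1/v$.
The function $y\mapsto\mathbf 1_O(\langle Ny\rangle)-|O|$ has a primitive bounded by $1/N$.
Integration by parts gives \eqref{eq:equi}.

Let $\mu_1$ be any mixture of the laws $P_0(x,\cdot)$, and let $k<n$.
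By \eqref{eq:equi}, the image under $T$ of $\mu_1$ restricted to $D_k$ differs from $\mu_1(D_k)\nu_{k+1}$ by at most $\kappa$ on each Borel set.
The same bound then holds for integrals of $[0,1]$-valued functions.
By \eqref{eq:smooth} and scaling, adding the independent noise $\lambda^k\xi$ changes $\nu_{k+1}$ by at most $\kappa$ in total variation.
Therefore, for all Borel sets $A$,
\begin{equation}\label{eq:advance}
\int_{D_k}P_0(x,A)\,\mu_1(dx)\ge\mu_1(D_k)\,\nu_{k+1}(A)-2\kappa .
\end{equation}

\emph{Step 3: realizing the model.}
Apply Lemma~\ref{lem:flex} to $B(x)=(T(x)-x)/\epsilon$ and $S$, with a tolerance $\gamma\le1/2$ to be chosen.
Let $P$ be the kernel for $(b^h,\sigma^h)$, which is the It\^o method for $h\circ g$.

Since $\xi$ has a density, the law of $z+M\xi$ tends to that of $\xi$ in total variation as $(z,M)\to(0,I)$.
Also, $S^{-1}$ is bounded.
Applying the map $y\mapsto S(x)^{-1}(y-T(x))$ to both kernels, we find $\gamma_1\in(0,1/2)$, independent of $h$, such that
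\begin{equation}\label{eq:close}
\|P(x,\cdot)-P_0(x,\cdot)\|_{\TV}\le\kappa\qquad\text{for }x\notin E:=\bigl\{|b^h-B|+\|\sigma^h-S\|>\gamma_1\bigr\}.
\end{equation}
We have $|E|\le\gamma/\gamma_1^p$ and $\det\sigma^h\ge\frac12\inf J$.
We can thus fix $\gamma$ so small that
\begin{equation}\label{eq:rare}
\sup_xP(x,E)\le\kappa\qquad\text{and}\qquad\|h_\#\nu-\nu\|_{\TV}\le\kappa .
\end{equation}
The first bound follows from \eqref{eq:density}.
For the second, the distance equals $\frac12\int|\nu(h(x))\det Dh(x)-\nu(x)|\,dx$, where $\nu$ also denotes the density.
This tends to $0$ with $\gamma$ for continuous densities of compact support, and hence for all densities by approximation in $L^1$.

\emph{Step 4: ergodicity.}
The set $G=\R^d\setminus(D_n\cup E)$ has positive measure.
On $G$, the functions $x+\epsilon b^h(x)$, $\sigma^h(x)$ and $\sigma^h(x)^{-1}$ are bounded.
Hence $P(x,\cdot)\ge c\zeta$ for all $x\in G$, where $\zeta$ is the uniform law on a bounded subset of $G$ of positive measure.
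For $x\in D_n\setminus E$, Eqs.~\eqref{eq:reset}, \eqref{eq:close} and \eqref{eq:rare} give $P(x,G)\ge1-3\kappa$.
It follows that
\[
P^3(x,\cdot)\ge(1-\kappa)\min\{c,1-3\kappa\}\,c\,\zeta\qquad\text{for all }x .
\]
This is Doeblin's condition, so the chain is ergodic.
Let $\mu$ be its stationary distribution.

\emph{Step 5: bias.}
Put $\mu_1=\mu P_0$ and $\mu_2=\mu_1P_0$.
By \eqref{eq:rare} we have $\mu(E)\le\kappa$.
Thus \eqref{eq:close} gives $\|\mu-\mu_1\|_{\TV}\le2\kappa$, and hence $\|\mu_1-\mu_2\|_{\TV}\le2\kappa$.
Put $p_k=\mu_1(D_k)$.
With indices modulo $n+1$, Eqs.~\eqref{eq:reset} and \eqref{eq:advance} yield
\[
p_{k+1}\ge\mu_2(Q_{k+1})-2\kappa\ge p_k-4\kappa .
\]
The $p_k$ sum to $1$, so each is at least $1/(n+1)-4n\kappa$.
Summing \eqref{eq:advance} over $k<n$ gives
\[
\mu(A)\ge\mu_2(A)-4\kappa\ge\frac1{n+1}\sum_{k=1}^n\nu_k(A)-(4n^2+2n+4)\kappa\ge\nu(A)-\frac1{n+1}-6n^2\kappa .
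\]
The last step uses that the two sides of \eqref{eq:mixture} differ by a measure of mass $1/(n+1)$.
With \eqref{eq:rare}, we conclude that $\|\mu-h_\#\nu\|_{\TV}\le\tau$.
The transform $(h\circ g)^{-1}$ maps $h_\#\nu$ to $\pi$, and maps $\mu$ to the stationary distribution of $\theta_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:softplus}}
\begin{proof}
Put $u=e^{-\varphi}=1/(e^\theta-1)$.
Then $g'=1+u$, $g''=-u(1+u)$ and $u\le1/\theta\le u+1/2$.
The proxy coefficients are
\[
\sigma=1+u,\qquad b=(1+u)\Bigl(\frac{\alpha-1}\theta-\lambda-u\Bigr)=(\alpha-2)u^2+O(1+u),
\]
and $b\to-\lambda$ as $\varphi\to+\infty$.
A Gaussian integral gives
\begin{equation}\label{eq:moment}
Pu^q=u^qe^{\epsilon G_q},\qquad G_q=q^2\sigma^2-qb=q(q+2-\alpha)u^2+O(1+u).
\end{equation}

\emph{Part (i).}
Choose $r\in(1,2)$ and $q$ with $2r<q<\alpha-2$.
Fix any $\epsilon_0>0$.
The constants below are uniform in $\epsilon\le\epsilon_0$.
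The function $G_q$ is bounded above and is at most $-1$ for large $u$, so
\[
Pu^q-u^q\le\epsilon(C-cu^q).
\]
Let $V(\varphi)=(1+\varphi^2)^{r/2}$.
Its second derivative is bounded, and $V'$ is globally H\"older continuous with exponent $r-1$.
Treating first the noise and then the drift, we get
\[
PV-V\le C\epsilon\sigma^2+\epsilon bV'+C|\epsilon b|^r\le\epsilon\bigl(C+Cu^{2r}-c\varphi_+^{r-1}\bigr).
\]
Here we used that $bV'<0$ near $-\infty$ and that $bV'\sim-\lambda r\varphi^{r-1}$ near $+\infty$.
Since $2r<q$, the function $W=u^q+V$ satisfies
\[
PW-W\le\epsilon\bigl(C-cu^q-c\varphi_+^{r-1}\bigr).
\]
By Theorem~\ref{thm:MT} the chain is ergodic, and its stationary distribution satisfies $\mu_\epsilon(u^q+\varphi_+^{r-1})\le C$.
In particular, the family $(\mu_\epsilon)_{\epsilon\le\epsilon_0}$ is tight.

For $k\in C_c^\infty(\R)$, the function $(Pk-k)/\epsilon$ converges locally uniformly to $bk'+\sigma^2k''$ as $\epsilon\to0$.
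Its absolute value is at most $C(|b|+\sigma^2)\le C(1+u^2)$, which is uniformly integrable because $q>2$.
Every limit point $\mu$ of $\mu_\epsilon$ therefore satisfies $\mu(bk'+\sigma^2k'')=0$.
In the variable $\theta$, this says that $\bar\mu=f_\#\mu$ solves $(\pi\,(\bar\mu/\pi)')'=0$ in the sense of distributions on $(0,\infty)$.
Thus $\bar\mu$ has density $\pi(\theta)\bigl(c_1+c_2\int_1^\theta dy/\pi(y)\bigr)$.
The integral tends to $-\infty$ at $0$ and to $+\infty$ at $\infty$, so nonnegativity forces $c_2=0$.
Hence $\bar\mu=\pi$.

\emph{Part (ii).}
Suppose that $\mu$ is stationary, and let $\varphi_0\sim\mu$.
Put $q=2$ if $\alpha\ne2$, and $q=1$ if $\alpha=2$.
We show that $\mu(u^q)$ is both infinite and finite.

For $\alpha\le4$, the bound $1/\theta\le u+1/2$ gives
\[
G_2=2\sigma\Bigl(2+3u+\lambda-\frac{\alpha-1}\theta\Bigr)\ge\sigma\ge u .
\]
For $\alpha=2$ it gives $G_1=\sigma(1+2u+\lambda-1/\theta)\ge u$.
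Since $\mu=\mu P$, the density of $\mu$ is at least $ce^{-C\varphi^2}$.
By \eqref{eq:moment},
\[
\mu(u^q)=\mu(Pu^q)\ge c\int_{-\infty}^0\exp\bigl(\epsilon e^{-\varphi}-C\varphi^2\bigr)\,d\varphi=\infty .
\]

For the opposite bound we use the following fact.
If $X_0$ and $X_1$ have the same law and $\E(X_1-X_0)_-<\infty$, then $\E|X_1-X_0|<\infty$.
To see this, clip both variables to $[-M,M]$.
The clipped difference has mean zero, and its negative part is at most $(X_1-X_0)_-$.
Fatou's lemma then bounds $\E(X_1-X_0)_+$.

If $\alpha\ne2$, take $X_t=\operatorname{sign}(\alpha-2)\varphi_t$.
For large $u$, the conditional mean of $X_1-X_0$ is $\epsilon|b|\ge c\epsilon u^2$.
The inequality $(z-y)_+\le z^2/(4y)$ for $y>0$ then gives
\[
\E[(X_1-X_0)_-\mid\varphi_0]\le\frac{\sigma^2}{2|b|}\le C .
\]
Where $u$ is bounded, so are $b$ and $\sigma$.
The fact above applies and gives $\epsilon\mu(|b|)\le\E|X_1-X_0|<\infty$.
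Hence $\mu(u^2)<\infty$.

If $\alpha=2$, take $X_t=(\varphi_t)_+$.
This variable can decrease only from $\varphi_0>0$, where $b$ and $\sigma$ are bounded, so the fact applies again.
As $\varphi_0\to-\infty$, the ratio $(\varphi_0+\epsilon b)/\sigma$ stays bounded.
Thus $\E[X_1-X_0\mid\varphi_0]\ge cu$ for large $u$, and $\mu(u)<\infty$.
In both cases we have a contradiction.
\end{proof}

\end{document}
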